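# Simultaneous Berry-Esséen bounds for wavelet regression under LNQD errors, with matching examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Wang gave a Berry-Esséen bound at a single point for the wavelet regression estimator, when the errors form a linear process with linearly negative quadrant dependent (LNQD) innovations. We determine how far such a bound extends to $d$ separated interior points. The design is equispaced, and the innovations are identically distributed and second-order stationary, with $2+\delta$ moments, positive long-run variance and polynomially decaying covariances. The joint normal approximation over rectangles is valid for all such innovations if and only if $\log d=o(\log n)$. It always has a polynomial rate if and only if $d=O(\log n)$. For $\log^2n\le d\le n^\alpha$, with $\alpha>0$ small, the worst-case error is $\exp\{-\Theta(\log n/\log d)\}$ for the maximal deviation and $\Theta(\sqrt{\log d/\log n})$ for the sum of squares. The lower bounds hold along subsequences, however large the decay exponent is. They rest on a general construction of LNQD sequences from random vectors whose one-dimensional projections are very nearly normal.

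**Keywords:** wavelet estimation; Berry-Esséen bound; LNQD sequence; simultaneous inference; lower bound

**Mathematics Subject Classification:** 60F05, 60E15, 62G20

## 1. Introduction

In fixed design regression one observes
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$
where $g$ is an unknown function on $[0,1]$ and the errors are centred. The wavelet estimator of Antoniadis et al. [1] is
$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).\tag{1.2}$$
Here $\phi$ is a scaling function, $m=m(n)$ is the resolution level, and the intervals $A_i$ partition $[0,1]$. Put $S_n(t)=(\hat g_n(t)-E\hat g_n(t))/\sqrt{\operatorname{Var}\hat g_n(t)}$.

We need three notions of negative dependence. For random variables $U,V$, write
$$H_{U,V}(x,y)=P(U\le x,V\le y)-P(U\le x)P(V\le y).$$

**Definition 1.1.** [2] The pair $(U,V)$ is negative quadrant dependent (NQD) if $H_{U,V}\le0$ everywhere.

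**Definition 1.2.** [3] A family $\{e_i\}$ is LNQD if $(\sum\lambda_ie_i,\sum\mu_ie_i)$ is NQD whenever $\lambda,\mu$ are nonnegative vectors with disjoint finite supports.

**Definition 1.3.** [4] A family is negatively associated (NA) if bounded increasing functions of disjoint finite subfamilies always have nonpositive covariance. Every NA family is LNQD.

Li et al. [5] studied the normal approximation of $S_n(t)$ for associated errors. Under LNQD, Wang and Zhang [6] treated partial sums and Ding et al. [7] treated kernel estimators. Hu and Wang [8] treated (1.2) with linear process errors and obtained a rate close to $n^{-1/6}$ for each $t$. El Alem et al. [9] considered an extension of LNQD. All these bounds are one-dimensional.

Simultaneous intervals and global tests require the joint law of $S_n(t)$ at many points. For independent summands, Gaussian approximation over rectangles tolerates very large dimensions [10]. The same is true under mixing or physical dependence [11–13]. One might therefore expect the bound of [8] to extend to at least $n^\epsilon$ points.

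We show that this is true for NA innovations and false for LNQD innovations. Up to polynomially small errors, the LNQD hypotheses say only that each linear combination of the $S_n(t_j)$ is nearly normal (Theorem 2.1). From this we obtain lower and upper bounds for the maximal deviation and for the sum of squares. We do not study the best exponent at a single point.

Several ingredients have known discrete counterparts. Our auxiliary vectors are Gaussian analogues of the small-bias distributions of Naor and Naor [14]. The inclusion–exclusion argument for rectangles is that of Even et al. [15], and De et al. [16] proved related upper and lower bounds for read-once formulas. Derksen et al. [17] obtained small bias by symmetrizing a moment-matching law, which is the idea behind our example for balls. Bobkov and Götze [18] compared laws through their projections in transport distance. To our knowledge, the passage to exact LNQD in Lemma 3.4 and the resulting limits for the estimator are new.

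Section 2 states the assumptions and results. Section 3 lists six lemmas and deduces the theorems from them. The lemmas are proved in Section 4, and the quoted results are collected in the Appendix.

The letters $C,c$ denote positive constants that may change from line to line. They do not depend on $n$, $d$ or the evaluation points. They depend on the innovations only through $\delta$, $\beta$, the marginal law and the covariances. Inequalities involving $n$ are asserted for large $n$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard normal vector of the appropriate dimension.

## 2. Basic assumptions and main results

**Assumption (A1)** The errors are $\varepsilon_{ni}=\sum_{j\in\mathbb Z}|a_j|e_{i-j}$, where $0<\sum_j|a_j|<\infty$ and $\sum_{|j|>q}|a_j|=O(q^{-1/2})$. The $e_i$ are identically distributed and LNQD, with $Ee_0=0$ and $E|e_0|^{2+\delta}<\infty$ for some $0<\delta\le1$.

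**Assumption (A2)** $\operatorname{Cov}(e_i,e_j)=r(i-j)$, where $u(q):=\sum_{|k|\ge q}|r(k)|=O(q^{-\beta})$ with $\beta>0$, and $\sigma^2:=\sum_kr(k)>0$.

**Assumption (A3)** The function $\phi$ is Lipschitz, vanishes outside $[-M,M]$, and satisfies $\sum_k\phi(x-k)\equiv1$. Moreover $A_i=[(i-1)/n,i/n)$, $m\to\infty$, and $2^m\le n^{1-\rho}$ for some $\rho>0$.

**Assumption (A4)** The $d=d_n$ points $t_1,\dots,t_d\in[1/4,3/4]$, which may depend on $n$, are at mutual distance at least $(4M+1)2^{-m}$.

**Remark 2.1.** The conditions on the tail of $\{a_j\}$ and on the growth of $2^m$ follow from Assumption (A5) of [8]. Polynomial decay of $u$ is the setting of Corollary 2.2 there. With the usual choice $2^m\asymp n^{1/3}$, (A4) allows $d$ to be of order $n^{1/3}$.

Let $\mathbf S_n=(S_n(t_1),\dots,S_n(t_d))$. For a random vector $X$ and a class $\mathcal A$ of sets, put
$$\Delta(X,\mathcal A)=\sup_{A\in\mathcal A}|P(X\in A)-P(Z\in A)|.$$
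We use the half-spaces $\mathcal H$, the rectangles $\mathcal R$ (products of arbitrary intervals), the centred cubes $\mathcal Q\subset\mathcal R$ and the centred balls $\mathcal B$. Thus $\mathcal Q$ corresponds to $\max_j|S_n(t_j)|$, and $\mathcal B$ to $\sum_jS_n(t_j)^2$.

Let $\pi(X,Y)$ be the Prokhorov distance between the laws of $X$ and $Y$. By Strassen's theorem, it is the least $\epsilon$ for which some coupling has $P(|X-Y|>\epsilon)\le\epsilon$. Finally, set
$$\kappa_n=\frac{\log n}{\log(2+d/\log n)}.$$
If $d\ge\log^2n$, then $\kappa_n\asymp\log n/\log d$.

**Theorem 2.1.** (i) Under (A1)–(A4), $\Delta(\mathbf S_n,\mathcal H)\le Cn^{-c}$.

(ii) Fix any $\beta>0$ and any $\{a_j\}$ as in (A1), and assume (A3) and (A4). There are $K$, $n_0$ and $\alpha\in(0,1)$ with the following property. Let $\mathcal N$ be a set of integers $n\ge n_0$, any two of which differ by a factor of at least $8$. For each $n\in\mathcal N$, suppose that $d_n\le n^\alpha$, and let $X_n$ be any random vector in $\mathbb R^{d_n}$ with $\Delta(X_n,\mathcal H)\le n^{-K}$. Then there is a single sequence $\{e_i\}$, satisfying (A1) with $\delta=1$ and (A2), such that
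$$\pi(\mathbf S_n,X_n)\le n^{-2\alpha}\qquad\text{for all }n\in\mathcal N.$$

**Theorem 2.2.** Keep the setting and the number $\alpha$ of Theorem 2.1(ii). Let $\mathcal N$ be any infinite set of integers on which $d\le n^\alpha$.

(i) If $d/\log n\to\infty$ along $\mathcal N$, there is a sequence $\{e_i\}$ satisfying (A1) with $\delta=1$ and (A2) such that, for infinitely many $n\in\mathcal N$,
$$\Delta(\mathbf S_n,\mathcal Q)\ge e^{-C\kappa_n}.\tag{2.1}$$

(ii) If $d\ge\log^2n$ on $\mathcal N$, there is such a sequence for which, for infinitely many $n\in\mathcal N$,
$$\Delta(\mathbf S_n,\mathcal B)\ge c\sqrt{\log d/\log n}.\tag{2.2}$$

The next theorem shows that only the constants in (2.1) and (2.2) can be improved.

**Theorem 2.3.** Assume (A1)–(A4).

(i) $\Delta(\mathbf S_n,\mathcal R)\le Ce^{-c\kappa_n}$.

(ii) If $d\ge\log^2n$, then $\Delta(\mathbf S_n,\mathcal B)\le C\sqrt{\log d/\log n}$.

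(iii) If $\{e_i\}$ is NA, then $\Delta(\mathbf S_n,\mathcal R\cup\mathcal B)\le Cd^Cn^{-c}$.

**Corollary 2.1.** Fix $\beta>0$ and $\{a_j\}$ as in (A1), and assume (A3) and (A4).

(i) $\Delta(\mathbf S_n,\mathcal R)\to0$ for every $\{e_i\}$ satisfying (A1) and (A2) if and only if $\log d=o(\log n)$.

(ii) Every such sequence has $\Delta(\mathbf S_n,\mathcal R)=O(n^{-c})$ for some $c>0$ if and only if $d=O(\log n)$.

**Remark 2.2.** The marginal law and covariances of our examples depend only on $\beta$, and their spectral density is bounded above and away from zero. So with $\varepsilon_{ni}=e_i$ they satisfy the hypotheses that [8] places on the errors. Those hypotheses do not include strict stationarity, and we do not claim it. The failure is not caused by slow pointwise convergence; see Remark 3.1.

## 3. Preliminary lemmas

For a random vector $X$, define
$$b(X)=\sup_\theta\,(1+|\theta|)^{-3}\big|Ee^{\mathrm i\theta\cdot X}-e^{-|\theta|^2/2}\big|.$$
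This quantity does not increase when $X$ is replaced by its coordinates along an orthonormal system. For vectors in $\mathbb R^d$ and $\mathcal A\in\{\mathcal Q,\mathcal R,\mathcal B\}$,
$$\begin{gathered}\pi(X,Y)\le(E|X-Y|^2)^{1/3},\qquad |b(X)-b(Y)|\le3\pi(X,Y),\\ |\Delta(X,\mathcal A)-\Delta(Y,\mathcal A)|\le Cd\,\pi(X,Y).\end{gathered}\tag{3.1}$$
The last inequality holds because moving all faces, or the radius, by $\epsilon$ changes the Gaussian measure by at most $Cd\epsilon$.

**Lemma 3.1.** There is an absolute constant $C$ such that every $X$ in $\mathbb R^k$ satisfies
$$\Delta(X,\mathcal R)\le C^kb(X)^{1/8},\qquad\Delta(X,\mathcal H)\le Cb(X)^{1/8},\qquad b(X)\le C\Delta(X,\mathcal H)^{1/2}.$$

Put $N=n2^{-m}$ and $J_n=\mathbb Z\cap(n/8,n]$. Let $w(t)\in\ell^2(\mathbb Z)$ have entries $\int_{(i-1)/n}^{i/n}E_m(t,s)\,ds$, and let $v_j=w(t_j)/|w(t_j)|$.

**Lemma 3.2.** Under (A3) and (A4), the $v_j$ have disjoint supports contained in $J_n$. If (A1) and (A2) also hold and $Y=(v_j\cdot e/\sigma)_{j\le d}$, then
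$$\operatorname{Var}(v_j\cdot e)\le\sigma^2+Cn^{-c},\qquad\sup_{|\theta|=1}\|\theta\cdot(\mathbf S_n-Y)\|_2\le Cn^{-c},\qquad b(Y)+b(\mathbf S_n)\le Cn^{-c}.$$

**Lemma 3.3.** For every $X$ in $\mathbb R^L$ there is a vector $\xi$ with uncorrelated $N(0,1)$ coordinates such that $\pi(X,\xi)\le CL^Cb(X)^c$. The constants are absolute.

We now define the noise that produces LNQD. Let $\gamma_{il}$, $i<l$, be standard normal, and let the $T_i$ have density $2(1+|x|)^{-5}$, all independent. Write $\mathbf 1_i$ for the $i$th unit vector. For an interval $J\subset\mathbb Z$, put
$$G^J=\sum_{i,l\in J,\ i<l}(l-i)^{-(1+\beta)/2}\gamma_{il}(\mathbf 1_i-\mathbf 1_l),\qquad D^J=\sum_{i,\,i+1\in J}T_i(\mathbf 1_i-\mathbf 1_{i+1}).\tag{3.2}$$
Both are sums of differences, so slowly varying weights almost annihilate them.

A vector $T(\mathbf 1_i-\mathbf 1_l)$ is LNQD for any random variable $T$. Indeed, $(\lambda_i-\lambda_l)(\mu_i-\mu_l)\le0$ for $\lambda,\mu$ as in Definition 1.2.

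Next, let $(U_1,V_1)$ be NQD with marginal distribution functions $F_1,F_2$, and let $(U_0,V_0)$ be independent of it. Conditioning on $(U_0,V_0)$ gives
$$H_{U_0+U_1,V_0+V_1}(x,y)\le\iint H_{U_0,V_0}(x-s,y-t)\,dF_1(s)\,dF_2(t).\tag{3.3}$$
In particular, a finite sum of independent LNQD vectors is LNQD. So is a series that converges coordinatewise in probability, since NQD passes to weak limits.

**Lemma 3.4.** Let $K_0=16(\beta+52)$, let $n$ be large in terms of $\beta$, and let $J$ be an interval of at most $n$ integers. Suppose that $\xi\in\mathbb R^J$ is independent of the variables in (3.2), has uncorrelated $N(0,1)$ coordinates, and satisfies $b(\xi)\le n^{-K_0}$. Then $\xi+G^J+D^J$ is LNQD.

**Lemma 3.5.** Fix $K_1>0$ and let $d\le n$. For large $n$ the following hold.

(i) If $d/\log n\to\infty$, some $X$ in $\mathbb R^d$ has $b(X)\le n^{-K_1}$ and $\Delta(X,\mathcal Q)\ge e^{-C\kappa_n}$.

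(ii) If $d\ge\log^2n$, some $X$ in $\mathbb R^d$ has $b(X)\le n^{-K_1}$ and $\Delta(X,\mathcal B)\ge c\sqrt{\log d/\log n}$.

**Lemma 3.6.** Fix $c_0>0$ and let $X$ in $\mathbb R^d$ satisfy $b(X)\le n^{-c_0}$. Then $\Delta(X,\mathcal R)\le Ce^{-c\kappa_n}$. If $d\ge\log^2n$, then also $\Delta(X,\mathcal B)\le C\sqrt{\log d/\log n}$.

**Proof of Theorem 2.1.** Part (i) follows from Lemmas 3.1 and 3.2.

For (ii), fix $n\in\mathcal N$ and define a vector in $\mathbb R^{J_n}$ by
$$\tilde\xi=\sum_{j=1}^dX_{n,j}v_j+Z^\perp,$$
where $Z^\perp$ is an independent standard normal vector in the orthogonal complement of the $v_j$. Its characteristic function factorizes, so $b(\tilde\xi)\le b(X_n)\le Cn^{-K/2}$.

Take $K$ large in terms of $\beta$. Lemma 3.3 and (3.1) then give a vector $\xi^{(n)}$ with uncorrelated $N(0,1)$ coordinates such that
$$\pi(\xi^{(n)},\tilde\xi)\le n^{-1},\qquad b(\xi^{(n)})\le n^{-K_0}.$$

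The intervals $J_n$, $n\in\mathcal N$, are disjoint. Define $\xi=(\xi_i)_{i\in\mathbb Z}$ by placing the vectors $\xi^{(n)}$ independently on them, and independent $N(0,1)$ variables elsewhere. Take $\xi$ independent of the variables in (3.2), and set
$$e=\xi+G^{\mathbb Z}+D^{\mathbb Z}.\tag{3.4}$$

The $e_i$ are centred and identically distributed, with a finite third moment. Their covariances are
$$r(k)=-|k|^{-1-\beta}-ET_0^2\,I(|k|=1),\qquad k\ne0.$$
The covariances of $G^{\mathbb Z}$ and of $D^{\mathbb Z}$ sum to zero, so $\sigma^2=1$ and (A2) holds. Also $1\le\sum_kr(k)\cos kx\le C$, as stated in Remark 2.2.

The sequence (3.4) is a sum of independent vectors of three kinds: the vectors $\xi^{(n)}+G^{J_n}+D^{J_n}$, the remaining terms of $G^{\mathbb Z}$ and $D^{\mathbb Z}$, and the remaining terms $\xi_i\mathbf 1_i$. Those of the first kind are LNQD by Lemma 3.4, and the others are LNQD as well. Hence $e$ is LNQD.

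Finally, for $n\in\mathcal N$, Lemma 3.2 gives
$$\operatorname{Var}(v_j\cdot(e-\xi))=\operatorname{Var}(v_j\cdot e)-1\le Cn^{-c},$$
and therefore $E|\mathbf S_n-(v_j\cdot\xi)_j|^2\le Cdn^{-c}$. These constants do not depend on the choice of the $X_n$. Since $(v_j\cdot\tilde\xi)_j=X_n$,
$$\pi(\mathbf S_n,X_n)\le(Cdn^{-c})^{1/3}+n^{-1}\le n^{-2\alpha},$$
provided that $\alpha$ is small and $n_0$ is large. □

**Remark 3.1.** Take $\varepsilon_{ni}=e_i$ with $e$ as in (3.4), and let $v=w(t)/|w(t)|$ with $t\in[1/4,3/4]$. For any large $n$, the interval $J_n$ meets at most two intervals $J_{n'}$ with $n'\in\mathcal N$, and these have $n'>n/8$. By Lemma 3.1, the distribution function of $v\cdot\xi$ is within $O(n^{-2})$ of the standard normal distribution function $\Phi$. The variable $v\cdot G^{\mathbb Z}$ is normal, and $v\cdot D^{\mathbb Z}$ is centred with variance $O(N^{-2})$ by (4.3) below. A second-order Taylor expansion of $\Phi$ now gives
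$$\sup_x|P(S_n(t)\le x)-\Phi(x)|=O(N^{-2}).$$
So at each such point the examples converge faster than the classical rate $N^{-1/2}$.

**Proof of Theorem 2.2.** Thin out $\mathcal N$ so that Theorem 2.1(ii) applies. Take $X_n$ from Lemma 3.5 with $K_1=8K+1$. By Lemma 3.1, $\Delta(X_n,\mathcal H)\le n^{-K}$ for large $n$. For the resulting sequence $e$, (3.1) gives
$$\Delta(\mathbf S_n,\mathcal A)\ge\Delta(X_n,\mathcal A)-Cn^{-\alpha},\qquad\mathcal A\in\{\mathcal Q,\mathcal B\}.$$
Here $1\le\kappa_n=o(\log n)$, so both lower bounds in Lemma 3.5 are $n^{-o(1)}$. The last term therefore affects only the constants. □

**Proof of Theorem 2.3.** Parts (i) and (ii) follow from Lemmas 3.2 and 3.6.

For (iii), let $v_j^\pm$ be the positive and negative parts of $v_j$. The $2d$ variables $v_j^\pm\cdot e$ form an NA vector $y$. The nonnegative quadratic form $\mathcal E$ in (4.4) below satisfies $\mathcal E(v_j^\pm)\le\mathcal E(v_j)\le Cn^{-c}$. For orthogonal weight vectors, the covariance equals the bilinear form associated with $\mathcal E$. By the Cauchy–Schwarz inequality, all off-diagonal covariances of $y$ are $O(n^{-c})$.

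Let $y^*$ have independent coordinates with the same marginals as $y$. Let $Y^*$ be formed from $y^*$ as $Y$ is formed from $y$. If the second partial derivatives of $f$ are bounded by $B$, Lemma A.4 gives
$$|Ef(Y)-Ef(Y^*)|\le CBd^2n^{-c}.$$
Taking exponentials for $f$ shows that $b(Y^*)\le Cd^2n^{-c}$. Taking indicators smoothed at scale $\epsilon$, for which $B\le Cd^2\epsilon^{-2}$, and optimizing over $\epsilon$ shows that $\pi(Y,Y^*)\le Cd^Cn^{-c}$.

Since $Y^*$ has independent coordinates, the coordinatewise transformation in (4.6) below turns it into $Z$. Hence $\pi(Y^*,Z)\le Cd^Cn^{-c}$. Lemma 3.2 and (3.1) finish the proof. □

**Proof of Corollary 2.1.** If $\log d=o(\log n)$, then $\kappa_n\to\infty$. If $d=O(\log n)$, then $\kappa_n\asymp\log n$. So Theorem 2.3(i) gives sufficiency in both parts.

Discarding points does not increase $\Delta(\mathbf S_n,\mathcal R)$, so for necessity we may assume $d\le n^\alpha$. If the condition in (i) fails, then $d\ge n^\epsilon$ on an infinite set, and there the right side of (2.1) is bounded away from zero. If the condition in (ii) fails, then $d/\log n\to\infty$ on an infinite set, and there the right side of (2.1) is $n^{-o(1)}$. □

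## 4. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** Let $I$ be an open interval. If its length is less than $1$, cut it into two equal pieces. Otherwise cut it into at least two equal pieces with length in $[1/2,1]$. Then bisect repeatedly towards each finite endpoint. Adjacent pieces have length ratio $1/2$, $1$ or $2$.

Using one fixed smooth transition on every piece, write $1_I=\sum_sh_s$, where $h_s\ge0$ is supported on two adjacent pieces of total length $\ell_s$. Each $h_s$ is a translated dilate of one of three fixed smooth functions. Hence $h_s(x)=\int e^{\mathrm itx}\hat h_s(t)\,dt$ with
$$\int|\hat h_s|\le C,\qquad\int|t|^3|\hat h_s(t)|\,dt\le C\ell_s^{-3}.$$
The numbers $\mu_s=Eh_s(Z_1)$ satisfy $\mu_s\le\min(1,\ell_s)$. Also $\sum_s\sqrt{\mu_s}\le C$, by geometric decay at the endpoints and Gaussian decay at infinity.

For an open rectangle $R$, multiply these decompositions over the $k$ coordinates. Consider one product $h$, and let $\mu=Eh(Z)$. Every factor has $\ell_s\ge\mu$, and $(1+|\theta|)^3\le(k+1)^2(1+\sum_j|\theta_j|^3)$. Thus $|Eh(X)-\mu|\le C^kb(X)\mu^{-3}$. Since $h\ge0$,
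$$\mu-Eh(X)\le\min\{\mu,\ C^kb(X)\mu^{-3}\}\le\sqrt\mu\,(C^kb(X))^{1/8}.$$
Summing over all products gives $P(X\in R)\ge P(Z\in R)-C^kb(X)^{1/8}$. Passing to the interior extends this to every rectangle. The complement of a rectangle is a disjoint union of at most $2k$ rectangles, so the reverse bound follows.

The second assertion is the case $k=1$, applied to projections. For the third, let $\eta=\Delta(X,\mathcal H)$, and let $F$ be the distribution function of a unit projection of $X$. Integration by parts on $[-a,a]$ gives
$$\Big|\int e^{\mathrm itx}\,d(F-\Phi)\Big|\le C(\eta+a|t|\eta+a^{-2}).$$
Take $a=\eta^{-1/2}$. □

We record two facts for later use. First, if $\lambda,\mu$ are nonzero orthogonal vectors, Lemma 3.1 with $k=1,2$ gives
$$|H_{\lambda\cdot X,\mu\cdot X}|\le Cb(X)^{1/8}.\tag{4.1}$$
Second, let $U,V$ be convex combinations of centred normal variables with bounded variances, not necessarily jointly normal. Jensen's inequality bounds $Ee^{cU^2}$ and $Ee^{cV^2}$, so
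$$|H_{U,V}(s,t)|\le\min\{P(|U|\ge|s|),P(|V|\ge|t|)\}\le Ce^{-c(s^2+t^2)}.\tag{4.2}$$

**Proof of Lemma 3.2.** *The weights.* By (A3), the functions $E_0(x,\cdot)$ are uniformly bounded and uniformly Lipschitz. They have integral $1$ and vanish outside $[x-2M,x+2M]$. With (A4), this proves the claim about supports.

It also shows that $w(t)$ has $O(N)$ nonzero entries, which sum to $1$, are $O(N^{-1})$, and have successive differences $O(N^{-2})$. In particular $|w(t)|\ge cN^{-1/2}$. Let $\tau$ be the shift on $\ell^2(\mathbb Z)$. Since the supports are disjoint, every unit vector $v=(v(i))_i$ in the span of the $v_j$ satisfies
$$\max_i|v(i)|\le CN^{-1/2},\qquad|\tau^kv-v|\le C\min(1,|k|/N).\tag{4.3}$$

*Variances.* We have $\|x\cdot e\|_2\le C|x|$ for $x\in\ell^2$. Since $r(k)\le0$ for $k\ne0$,
$$\operatorname{Var}(x\cdot e)=\sigma^2|x|^2+\mathcal E(x),\qquad\mathcal E(x)=\tfrac12\sum_{k\ne0}|r(k)|\,|\tau^kx-x|^2.\tag{4.4}$$
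For $q\ge1$,
$$\sum_k|r(k)|\min(1,|k|/q)\le q^{-1}\sum_{l=1}^{\lceil q\rceil}u(l)\le Cq^{-c}.\tag{4.5}$$
As $N\ge n^\rho$, we obtain $\mathcal E(v)\le Cn^{-c}$. This proves the first estimate.

Put $\Lambda=\sum_k|a_k|\tau^k/\sum_k|a_k|$. By (4.3) and (A1), summing as in (4.5), we have $|\Lambda v-v|\le CN^{-1/2}$. Therefore $S_n(t_j)=\nu_j^{-1}(\Lambda v_j)\cdot e$, with $\nu_j=\sigma+O(n^{-c})$ uniformly in $j$. Applying the bound on $\Lambda v-v$ to the vector $\sum_j\theta_j\nu_j^{-1}v_j$ proves the second estimate.

*Characteristic functions.* Partition $\mathbb Z$ into intervals of length $q=\lceil N^{\delta/8}\rceil$. Split each interval into two cells according to the sign of $v(i)$. For a cell $B$, put $y_B=\sum_{i\in B}v(i)e_i$, and let $\Gamma=\sum_{B\ne B'}|\operatorname{Cov}(y_B,y_{B'})|$.

Pairs of indices with opposite signs contribute at most $2\mathcal E(v)$ to $\Gamma$, because for them $|v(i)v(l)|\le(v(i)-v(l))^2$. The contribution of pairs in different intervals, averaged over the $q$ translates of the partition, is at most the left side of (4.5). So $\Gamma\le Cn^{-c}$ for some translate.

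Apply Lemma A.1 first to separate the positive cells from the negative ones. Then apply it within each group to remove one cell at a time. This gives
$$\Big|Ee^{\mathrm itv\cdot e}-\prod_BEe^{\mathrm ity_B}\Big|\le t^2\Gamma.$$

By Taylor's formula, $|Ee^{\mathrm ity_B}-e^{-t^2Ey_B^2/2}|\le C|t|^{2+\delta}E|y_B|^{2+\delta}$. By Minkowski's inequality and (4.3),
$$\sum_BE|y_B|^{2+\delta}\le C\sum_B\Big(\sum_{i\in B}|v(i)|\Big)^{2+\delta}\le Cq\,(qN^{-1/2})^\delta\le CN^{-\delta/4}.$$
Finally, $|\sum_BEy_B^2-\sigma^2|\le\Gamma+\mathcal E(v)$. These bounds are uniform in $v$, so $b(Y)\le Cn^{-c}$. The second estimate transfers this to $\mathbf S_n$. □

**Proof of Lemma 3.3.** Let $\eta=\Delta(X,\mathcal H)$, and let $F_i$ be the distribution function of $X_i$. Randomizing independently at atoms, choose $U_i\in[F_i(X_i-),F_i(X_i)]$ uniformly distributed on $[0,1]$. Put $X_i'=\Phi^{-1}(U_i)$.

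We have $|U_i-\Phi(X_i)|\le\eta$. Outside an event of probability at most $4\sqrt\eta$, both $U_i$ and $\Phi(X_i)$ lie in $[\sqrt\eta,1-\sqrt\eta]$. On this interval $\Phi^{-1}$ has Lipschitz constant at most $C/\sqrt\eta$. Hence
$$\pi(X,X')\le CL\sqrt\eta\le CLb(X)^{1/16}.\tag{4.6}$$

Integrating the geometric mean of (4.1) and (4.2), and using Lemma A.1, gives $|\operatorname{Cov}(X_i',X_l')|\le Cb(X')^{1/16}$ for $i\ne l$. By (3.1) and (4.6),
$$\zeta:=L\max_{i\ne l}|\operatorname{Cov}(X_i',X_l')|\le CL^Cb(X)^c.$$
If $\zeta>1$, the lemma holds with $\xi=Z$.

Otherwise, let $G'$ be an independent centred Gaussian vector with variances $\zeta$ and covariances $-(1-\zeta)\operatorname{Cov}(X_i',X_l')$. It exists because this matrix is diagonally dominant. Then $\xi=\sqrt{1-\zeta}\,X'+G'$ has uncorrelated $N(0,1)$ coordinates, and $E|\xi-X'|^2\le2L\zeta$. Now use (3.1). □

**Proof of Lemma 3.4.** The Gaussian noise makes the integral of $H$ negative. The heavy-tailed noise then averages $H$ against a kernel that varies so slowly that the result is negative at every point.

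Let $\lambda,\mu$ be nonzero nonnegative vectors on $J$ with disjoint supports. Rescale them so that $\sum\lambda_i=\sum\mu_i=1$. Put
$$U_0=\lambda\cdot(\xi+G^J),\quad V_0=\mu\cdot(\xi+G^J),\quad U_1=\lambda\cdot D^J,\quad V_1=\mu\cdot D^J,\quad H_0=H_{U_0,V_0}.$$

The function $H_0$ satisfies (4.2). Since $G^J$ is LNQD and $\lambda\perp\mu$, (3.3) and (4.1) give $H_0\le Cb(\xi)^{1/8}$. Its positive part therefore satisfies
$$H_0^+(s,t)\le Cn^{-\beta-52}e^{-c(s^2+t^2)}.\tag{4.7}$$
The coordinates of $\xi$ are uncorrelated, so by Lemma A.1 its negative part satisfies
$$\iint H_0^-\ge-\operatorname{Cov}(U_0,V_0)=\sum_{i\ne l}\lambda_i\mu_l|i-l|^{-1-\beta}\ge n^{-1-\beta}.\tag{4.8}$$

The vector $\lambda$ has an entry at least $1/n$, and it vanishes on the support of $\mu$. Hence $|\lambda_i-\lambda_{i+1}|\ge n^{-2}$ for some $i,i+1\in J$. The density $f$ of $(\lambda_i-\lambda_{i+1})T_i$ satisfies
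$$(1+n^2|s|)^{-5}f(x)\le f(x-s)\le(1+n^2|s|)^5f(x)\qquad\text{for all }x,s.$$
These inequalities survive convolution with any probability law. They therefore hold for the density $f_1$ of $U_1$, and likewise for the density $f_2$ of $V_1$.

Set $\omega(s,t)=(1+n^2|s|)^5(1+n^2|t|)^5$. Since $(U_1,V_1)$ is NQD, (3.3) gives
$$\begin{aligned}H_{U_0+U_1,V_0+V_1}(x,y)&\le\iint H_0(s,t)f_1(x-s)f_2(y-t)\,ds\,dt\\&\le f_1(x)f_2(y)\Big\{\iint\omega H_0^+-\iint\omega^{-1}H_0^-\Big\}.\end{aligned}$$
By (4.7), the first integral in braces is at most $Cn^{-\beta-32}$. By (4.2) and (4.8), the integral of $H_0^-$ over $[-n,n]^2$ is at least $n^{-1-\beta}/2$. On that square $\omega\le Cn^{30}$, so the second integral is at least $cn^{-\beta-31}$.

The expression in braces is thus negative for large $n$, uniformly in $\lambda,\mu$. □

**Proof of Lemma 3.5.** (i) Put $k=\lceil4K_1\kappa_n\rceil$ and $L=\lfloor d/k\rfloor$. Since $k=o(\log n)$, we have $L\ge2+d/\log n\to\infty$. Choose $z$ so that $p=P(|Z_1|>z)$ satisfies $(1-p)^L=1/2$. Then $p\le1/L$.

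On $\mathbb R^L$, let $\chi$ equal $1$ on $[-z,z]^L$ and $-1$ elsewhere, so that $E\chi(Z)=0$. Select $k$ disjoint groups $x^{(1)},\dots,x^{(k)}$ of $L$ coordinates each. Let $X$ have density
$$1+\chi(x^{(1)})\cdots\chi(x^{(k)})$$
with respect to the standard normal law. This density equals $2$ on $[-z,z]^d$, so
$$\Delta(X,\mathcal Q)\ge(1-p)^d\ge4^{-k}\ge e^{-C\kappa_n}.$$

Let $\psi$ be the characteristic function of $Z_1$ conditioned on $|Z_1|\le z$, and let $\psi_0(t)=e^{-t^2/2}$. Then
$$1-\psi_0(t)=(1-p)(1-\psi(t))+E[(1-\cos tZ_1)I(|Z_1|>z)].$$
By the Cauchy–Schwarz inequality, the last term is at most $C\sqrt p\min(1,t^2)$. Hence $|\psi-\psi_0|\le\epsilon(1-\psi_0)$, where $\epsilon=C\sqrt p\le L^{-1/4}$. For $\theta\in\mathbb R^L$, expanding the product gives
$$\begin{aligned}|E\chi(Z)e^{\mathrm i\theta\cdot Z}|&=\Big|\prod_j\psi(\theta_j)-\prod_j\psi_0(\theta_j)\Big|\\&\le\sum_{I\ne\emptyset}\epsilon^{|I|}\prod_{j\in I}(1-\psi_0(\theta_j))\prod_{j\notin I}\psi_0(\theta_j)\le\epsilon.\end{aligned}$$
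Multiplying over the groups, we get $b(X)\le L^{-k/4}\le n^{-K_1}$.

(ii) Put $k=\lceil8K_1\log n/\log d\rceil$, so that $k\le\sqrt d$. Let
$$\lambda=3\sqrt{k/d},\qquad f_0(x)=\cos(\lambda(|x|^2-d)).$$
We use the notation of Lemma A.3, with $\Pi=\Pi_0+\dots+\Pi_{2k}$. Mehler's formula with correlation $1/2$ gives
$$\sum_l2^{-l}\|\Pi_le^{\mathrm i\lambda|x|^2}\|_2^2=(1+3\lambda^2)^{-d/2}\le e^{-9k}.$$
Thus $\|\Pi f_0\|_2\le2^ke^{-9k/2}$. For every polynomial $Q$ of degree at most $2k$, Lemma A.3 now yields
$$|Ef_0(Z)Q(Z)|\le(18e^{-9/2})^k\|Q\|_1\le\tfrac14\|Q\|_1.$$

By the Hahn–Banach theorem, there is a real function $f_1$ with $|f_1|\le1/4$ and $\Pi f_1=\Pi f_0$. Averaging over rotations, we may take $f_1$ radial. Put $f=(f_0-f_1)/2$. Then $|f|\le1$ and $\Pi f=0$, so $1+f$ is a probability density with respect to the standard normal law. Let $X$ have this law.

On the shell $\big||x|^2-d\big|\le1/\lambda$ we have $f\ge1/8$. The $\chi^2_d$ density is at least $c/\sqrt d$ on $[d-\sqrt d,d+\sqrt d]$, so the shell has Gaussian measure at least $c/\sqrt k$. It is a difference of two balls. Hence $\Delta(X,\mathcal B)\ge c/\sqrt k$, which is the required bound.

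It remains to bound $b(X)$. Let $U$ be uniform on the unit sphere, and put $\Omega(x)=Ee^{\mathrm i|\theta|U\cdot x}$. Since $f$ is radial and $\Pi f=0$,
$$|Ef(Z)e^{\mathrm i\theta\cdot Z}|=|Ef(Z)\Omega(Z)|\le\|\Omega-\Pi\Omega\|_2.$$
Mehler's formula also gives
$$\langle\Pi_le^{\mathrm i\theta\cdot x},\Pi_le^{\mathrm i\theta'\cdot x}\rangle=e^{-(|\theta|^2+|\theta'|^2)/2}(\theta\cdot\theta')^l/l!.$$
Averaging over both directions, we find
$$\|\Omega-\Pi\Omega\|_2^2=\sum_{l>2k}e^{-|\theta|^2}\frac{|\theta|^{2l}}{l!}EU_1^l\le EU_1^{2k}=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}\le\Big(\frac{2k}d\Big)^k\le d^{-k/4}.$$
Therefore $b(X)\le d^{-k/8}\le n^{-K_1}$. □

**Proof of Lemma 3.6.** Write $\epsilon=n^{-c_0/16}$. By Lemma 3.1, a rectangle involving $l$ coordinates has probabilities under $X$ and $Z$ that differ by at most $C^l\epsilon^2$. Below, $c_1>0$ is a sufficiently small constant.

*Rectangles.* Let $k=\lfloor c_1\kappa_n\rfloor$. We may assume $k\ge16$, since otherwise the claim is trivial. For $R=\prod_jI_j$, let $\Sigma_l(X)$ be the sum of the probabilities of all $l$-fold intersections of the events $\{X_j\notin I_j\}$. Each such intersection is a disjoint union of at most $2^l$ rectangles. With $a=(c_0/32)\log n$,
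$$\sum_{l\le k}|\Sigma_l(X)-\Sigma_l(Z)|\le\epsilon^2\sum_{l\le k}\frac{(Cd)^l}{l!}\le\epsilon^2e^a(1+Cd/a)^k\le\epsilon.$$

Let $\mu=\Sigma_1(Z)$, so that $\Sigma_k(Z)\le\mu^k/k!$. If $\mu\le k/8$, the Bonferroni inequalities give
$$|P(X\in R)-P(Z\in R)|\le\epsilon+2\Sigma_k(Z)\le\epsilon+2^{1-k}.$$
If $\mu>k/8$, drop constraints until $\mu\in[k/16,k/8]$. The enlarged rectangle has Gaussian measure at most $e^{-k/16}$, and the preceding bound applies to it. So both $P(X\in R)$ and $P(Z\in R)$ are at most $e^{-k/16}+\epsilon+2^{1-k}$. Since $\kappa_n\le C\log n$, the first claim follows.

*Balls.* Let $k=2\lfloor c_1\log n/\log d\rfloor$. We may assume $k\ge2$. Then $d\le n^{c_1}$ and $k\le\log n\le\sqrt d$. Define
$$h(x)=\frac{\lfloor d\min(x^2,4\log d)\rfloor}d,\qquad W(x)=\sum_{j=1}^d\frac{h(x_j)-Eh(Z_1)}{\sqrt{d\operatorname{Var}h(Z_1)}}.$$
The function $h$ is a step function with at most $d^2$ intervals of constancy, and $\operatorname{Var}h(Z_1)\to2$. Each summand of $W$ is bounded by $C\log d/\sqrt d\le k^{-1/2}$.

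Thus $W^l$ is a combination of at most $d^{3l}$ indicators of rectangles in at most $l$ coordinates, with coefficients bounded by $1$. It follows that
$$|EW(X)^l-EW(Z)^l|\le(Cd^3)^k\epsilon^2\le\epsilon,\qquad l\le k.$$

From $e^x\le1+x+x^2$ for $|x|\le1$, we get $E\cosh(\sqrt kW(Z))\le e^k$. Hence $EW(Z)^k/k!\le(e/\sqrt k)^k$, and Taylor's formula gives
$$|Ee^{\mathrm itW(X)}-Ee^{\mathrm itW(Z)}|\le\epsilon(e^{|t|}-1)+2(e|t|/\sqrt k)^k.$$
The Lyapunov sum of $W(Z)$ is $O(d^{-1/2})$. Apply Lemma A.2 with $T=\sqrt k/(2e)$, noting that $\epsilon Te^T\le n^{-c}$. It shows that the distribution functions of both $W(X)$ and $W(Z)$ are within $C/\sqrt k$ of $\Phi$.

Finally, $0\le|X|^2-\sum_jh(X_j)\le1$ outside an event of probability at most $d(d^{-2}+C\epsilon^2)\le C/d$, and the same holds for $Z$. A shift of $\sum_jh(x_j)$ by $1$ shifts $W$ by $O(d^{-1/2})$. Therefore $\Delta(X,\mathcal B)\le C/\sqrt k$. □

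## 5. Appendix

**Lemma A.1** (Hoeffding's identity; see [2,3]). For square integrable $U,V$, we have $\operatorname{Cov}(U,V)=\iint H_{U,V}$ and
$$Ee^{\mathrm i(sU+tV)}-Ee^{\mathrm isU}Ee^{\mathrm itV}=-st\iint e^{\mathrm i(sx+ty)}H_{U,V}(x,y)\,dx\,dy.$$
If $(U,V)$ is NQD, the left side therefore has modulus at most $|st\operatorname{Cov}(U,V)|$ for all real $s,t$.

**Lemma A.2** [19, Chapter 5]. A distribution function $F$ with characteristic function $\psi$ satisfies, for every $T>0$,
$$\sup_x|F(x)-\Phi(x)|\le C\int_{-T}^T\frac{|\psi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT.$$
Suppose that $F$ is the law of a sum of independent centred variables with total variance $1$, whose third absolute moments add up to $L_3$. Then $|\psi(t)-e^{-t^2/2}|\le16L_3|t|^3e^{-t^2/3}$ for $|t|\le1/(4L_3)$.

**Lemma A.3** [20, Chapters 4 and 5]. Take norms with respect to the standard normal law on $\mathbb R^d$, and let $\Pi_l$ be the projection on the Hermite polynomials of total degree $l$. If $Z,Z'$ are jointly normal standard vectors with cross-covariance $\varrho I$, then
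$$Ef(Z)\overline{h(Z')}=\sum_l\varrho^l\langle\Pi_lf,\Pi_lh\rangle\qquad\text{(Mehler's formula)}.$$
A polynomial $Q$ of degree at most $l$ satisfies $\|Q\|_4\le3^{l/2}\|Q\|_2$. By Hölder's inequality, it follows that $\|Q\|_2\le3^l\|Q\|_1$.

**Lemma A.4** [21]. Let $y$ be a square integrable NA vector, and let $y^*$ have independent coordinates with the same marginals. Then $Ef(y)\le Ef(y^*)$ for every supermodular $f$ for which the expectations exist. If $f\in C^2$ has second partial derivatives bounded by $B$, applying this to $B\sum_{j<l}x_jx_l\pm f(x)$ gives
$$|Ef(y)-Ef(y^*)|\le B\sum_{j<l}|\operatorname{Cov}(y_j,y_l)|.$$
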